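# On regular and arbitrary tensor partitions: a dichotomy for invariant norms in order at least three

Claude

*Autonomous unpublished manuscript*

**Abstract** Li bounded the spectral norm and the nuclear norm of a tensor by those of the subtensors in a regular partition, and Chen and Li extended the bounds to arbitrary partitions. This paper determines when such an extension holds for all norms that are invariant under isometries in each mode and obey Li's bound for a single cut. For tensors of order at least three, it holds exactly for the regular partitions. For every other partition, there is one such norm whose bound fails, along the Kronecker powers of the partition, by a positive power of the dimension. The proof gives a pure tripartite quantum state that separable operations convert into another pure state at a strictly higher asymptotic rate than local operations and classical communication can. It also shows that some points of the asymptotic spectrum of Jensen and Vrana violate the partition bound.

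**Keywords** Tensor norm bound · Tensor partition · Invariant norm · Direct product theorem · Separable operation

**Mathematics Subject Classification** 15A60 · 15A69 · 81P40 · 94A17

## 1 Introduction

If a tensor $\mathcal T$ is partitioned into subtensors $\mathcal T_1,\dots,\mathcal T_m$, then its spectral norm and nuclear norm satisfy

$$\|\mathcal T\|_\sigma^2\le\sum_{j=1}^m\|\mathcal T_j\|_\sigma^2,\qquad \|\mathcal T\|_*^2\ge\sum_{j=1}^m\|\mathcal T_j\|_*^2. \tag{1}$$

Li [14] proved (1) by induction for regular partitions, which arise by repeatedly cutting a piece along one mode, and conjectured that regularity is unnecessary. Chen and Li [4] proved (1), and a version for $p$-norms, for arbitrary partitions. Their proof uses a special feature of these norms: they are defined by rank-one tensors, whose subtensors again have rank at most one. The induction needs only the inequality for a single cut. This leaves the question behind the conjecture. Does the inequality for a single cut, in all orthonormal bases, imply the inequality for other partitions, at least up to a subpolynomial factor?

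The question has a counterpart in quantum information. Cuts and changes of basis generate the local operations with classical communication (LOCC), while an arbitrary partition is a separable operation. Bennett et al. [2] separated these classes with product vectors arranged on a pinwheel. Childs et al. [5] treated other two-dimensional tilings by dominoes, and a related obstruction appears in Kushilevitz's work on privacy [13].

On pure bipartite states, that is, on matrices, the two classes have the same power, as Gheorghiu and Griffiths [10] showed. For three parties, Chitambar et al. [6] and Hebenstreit et al. [11] found gaps for a single copy. Such gaps need not survive when many copies are processed together and a vanishing error is allowed, which is the standard way to compare entangled states [3]. Indeed, the gap for the transformations studied asymptotically in [6] disappears. We know of no earlier gap between the two asymptotic rates for pure states.

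In this paper, we answer the question for every partition of order at least three. Either the partition is regular, or the bound fails by a polynomial factor for some invariant norm (Theorem 3.1). The counterexamples are tensors whose subtensors can each be converted locally into a matrix multiplication tensor, although the whole tensor cannot, even asymptotically (Theorem 3.2). The gap between the rates follows. Our exponents are positive but small, and we do not optimize them.

The proof has two ingredients. The first is a direct product theorem for any number of parties and rounds. It uses a change of measure in the manner of Tyagi and Watanabe [17], and separately convex functions as in [1, 15]. The second is a family of permutations that one party cannot undo simultaneously. It rests on a trace estimate for swaps of the kind used in data hiding [9].

Section 2 introduces the norms, partitions and protocols. Section 3 states and proves the main results. Section 4 gives the applications.

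## 2 Preparation

Tensors have order $d$ and entries in $\mathbb F$, which is $\mathbb R$ or $\mathbb C$. We write $[n]=\{1,\dots,n\}$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and the spectral norm is $\|\cdot\|_\sigma$. The Kronecker product $\mathcal X\boxtimes\mathcal Y$ is the tensor product with corresponding modes merged, so it again has order $d$. For matrices with $h$ rows, we use the normalized quantities

$$(A,B)=\operatorname{tr}(A^*B)/h,\qquad |A|=\|A\|_2/\sqrt h.$$

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. See [8] for their chain rules and for Pinsker's inequality.

### 2.1 Invariant norms and local protocols

A *cut* divides a tensor into two subtensors by splitting the index set of one mode into two nonempty sets.

**Definition 2.1** An *invariant norm* is a function $\nu$ on the order-$d$ tensors of all dimensions that is a norm on each tensor space, equals one on the scalar $1$, and satisfies
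$$\nu\big((U^1\otimes\dots\otimes U^d)\mathcal X\big)=\nu(\mathcal X)$$
for all isometries $U^k$, square or not. It has *nuclear type* if $\nu(\mathcal X)^2\ge\nu(\mathcal X_1)^2+\nu(\mathcal X_2)^2$ for every cut $\{\mathcal X_1,\mathcal X_2\}$ of every $\mathcal X$. It has *spectral type* if the reverse inequality always holds.

**Definition 2.2** A *local protocol* is a finite rooted tree in which each node $v$ carries a product of matrices $K_v=K_v^1\otimes\dots\otimes K_v^d$. The root carries identities. Each inner node $v$ has a mode $k$, its *speaker*, such that its children $w$ satisfy
$$K_w^l=K_v^l\quad(l\ne k),\qquad K_w^k=L_wK_v^k,\qquad \sum_wL_w^*L_w\preceq I.$$

Summing over the leaves $\ell$ gives $\sum_\ell K_\ell^*K_\ell\preceq I$. We can *complete* a protocol, so that equality holds at every inner node, by adding a child with the matrix $(I-\sum_wL_w^*L_w)^{1/2}$. For unit tensors, put

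$$F(\mathcal X,\mathcal Y)=\sup\sum_\ell|\langle\mathcal Y,K_\ell\mathcal X\rangle|^2,$$

where the supremum is over complex local protocols whose leaves map into the space of $\mathcal Y$.

**Proposition 2.3** *Let $\nu$ be an invariant norm of nuclear type.*

(a) *Every local protocol over $\mathbb F$ satisfies $\sum_\ell\nu(K_\ell\mathcal X)^2\le\nu(\mathcal X)^2$.*

(b) *The dual norm $\nu^\circ$ is an invariant norm of spectral type. For a fixed partition of a tensor space into subtensors, the best constants $C$ in*
$$\sum_j\nu(\mathcal X_j)^2\le C\nu(\mathcal X)^2\quad\text{and}\quad\nu^\circ(\mathcal X)^2\le C\sum_j\nu^\circ(\mathcal X_j)^2$$
*are equal.*

*Proof* In a completed protocol, stacking the matrices $L_w$ at a node gives an isometry, and cuts recover the children. This proves (a).

In particular, $\nu(U^*\mathcal X)\le\nu(\mathcal X)$ for every product $U$ of isometries. Together with the invariance of $\nu$, this gives the invariance of $\nu^\circ$. The two best constants are the squared norms of the map $\mathcal X\mapsto(\mathcal X_j)_j$ and of its adjoint, so they agree. The case of a cut shows that $\nu^\circ$ has spectral type. □

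### 2.2 Tensor partitions

Following [4], an *arbitrary partition* $\mathscr P$ of an index set $\mathbb I=\mathbb I^1\times\dots\times\mathbb I^d$ is a partition into nonempty boxes
$$\mathbb B_j=\mathbb I_j^1\times\dots\times\mathbb I_j^d,\qquad j\in[m].$$
The subtensor of $\mathcal T$ on $\mathbb B_j$ is $\mathcal T_j$. The *$n$th power* of $\mathscr P$ has a box $\mathbb B_{\mathbf j}$ for each $\mathbf j\in[m]^n$, with sides $\mathbb I^k_{\mathbf j}=\prod_i\mathbb I^k_{j_i}$. It divides $\mathcal T^{\boxtimes n}$ into the subtensors $\mathcal T_{\mathbf j}=\mathcal T_{j_1}\boxtimes\dots\boxtimes\mathcal T_{j_n}$.

**Definition 2.4** Let $\mathscr P$ be an arbitrary partition.

- It is *regular* if it has one box, or if some cut splits no box and leaves a regular partition on each side.
- It is *connected* if, for every $k$, the graph on $\mathbb I^k$ that joins indices lying in a common $\mathbb I_j^k$ is connected.
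- An *inflation* of $\mathscr P$ replaces every index by one or more copies, which belong to the same sides of boxes as the original.

Unlike [14], we do not require a cut to keep indices consecutive. Inflation preserves both regularity and connectedness.

**Example 2.5** The pinwheel partition of $[3]\times[3]\times[1]$ assigns cells to five boxes according to
$$\begin{pmatrix}1&4&4\\1&5&3\\2&2&3\end{pmatrix}.$$
It is a tensor partition in the sense of [14]. It is connected and not regular.

**Lemma 2.6** *A partition that is not regular has a subfamily of at least two boxes that forms a connected partition of a box.*

*Proof* If the partition is connected, take all its boxes. Otherwise, cut off a component of a disconnected graph. No box is split, and at least one side is not regular. Apply induction to that side. □

### 2.3 The matrix multiplication tensor

The normalized matrix multiplication tensor is
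$$\mathcal M_D=D^{-3/2}\sum_{u,v,w\in[D]}(\mathbf e_u\otimes\mathbf e_v)\otimes(\mathbf e_v\otimes\mathbf e_w)\otimes(\mathbf e_w\otimes\mathbf e_u).$$
If $d>3$, its remaining modes have dimension one. We identify $\mathcal M_D^{\boxtimes n}$ with $\mathcal M_{D^n}$. In each of the first three modes, the slices are orthogonal and have equal norms. Hence an orthogonal projection $Q$ in one of these modes satisfies

$$\|Q\mathcal M_D\|_2^2=\operatorname{rank}(Q)/D^2. \tag{2}$$

For a matrix $X$ on $\mathbb C^D\otimes\mathbb C^D$, define $\widehat X_{(u',u),(v',v)}=X_{(u',v'),(u,v)}/D$. A singular value decomposition of $\widehat X$ gives

$$X=\sum_is_i\,U_i\otimes V_i,\qquad \sum_is_i^2=|X|^2, \tag{3}$$

where each of the families $(U_i)$ and $(V_i)$ is orthonormal for $(\cdot,\cdot)$. Put $\|X\|_{(3)}=(\sum_is_i^3)^{1/3}$, which is at most $|X|$.

**Lemma 2.7** *In (3), both $s_i\|U_i\|_\sigma$ and $s_i\|V_i\|_\sigma$ are at most $\|X\|_\sigma$. Moreover,*
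$$|\langle\mathcal M_D,(X\otimes Y\otimes Z)\mathcal M_D\rangle|\le\|X\|_{(3)}\|Y\|_{(3)}\|Z\|_{(3)}.$$

*Proof* The matrix $s_iU_i$ is obtained by applying the functional $(V_i,\cdot)$ to the second factor of $X$. By a singular value decomposition of $V_i$, this functional is a combination of functionals $B\mapsto\mathbf x^*B\mathbf y$ with unit vectors $\mathbf x,\mathbf y$. The total weight is $\|V_i\|_*/D\le|V_i|=1$. This bounds $s_i\|U_i\|_\sigma$, and the other factor is symmetric.

The inner product equals $\operatorname{tr}(\widehat X\widehat Y\widehat Z)$, so the last claim is Hölder's inequality for Schatten norms. □

## 3 Bounds of invariant norms

**Theorem 3.1** *Let $\mathscr P$ be an arbitrary partition of order $d\ge3$ with $m$ boxes. Over either $\mathbb R$ or $\mathbb C$, the following are equivalent.*

(i) *$\mathscr P$ is regular.*

(ii) *Every invariant norm $\nu$ of nuclear type satisfies $\nu(\mathcal X)^2\ge\sum_j\nu(\mathcal X_j)^2$ whenever $\mathcal X$ is partitioned by an inflation of $\mathscr P$.*

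(iii) *Every invariant norm $\nu$ of spectral type satisfies $\nu(\mathcal X)^2\le\sum_j\nu(\mathcal X_j)^2$ whenever $\mathcal X$ is partitioned by an inflation of $\mathscr P$.*

*If $\mathscr P$ is not regular, then there are an invariant norm $\nu$ of nuclear type, a nonzero real tensor $\mathcal T$ partitioned by an inflation of $\mathscr P$, and constants $C,\tau>0$ such that*

$$\sum_{\mathbf j\in[m]^n}\nu(\mathcal T_{\mathbf j})^2\ge C^{-1}e^{\tau n}\,\nu(\mathcal T^{\boxtimes n})^2\qquad\text{for all }n\ge1. \tag{4}$$

The factor $e^{\tau n}$ is a fixed positive power of the largest dimension of $\mathcal T^{\boxtimes n}$. By Proposition 2.3, the bound for $\nu^\circ$ fails by the same factor on the same spaces. We derive the theorem from the following result.

**Theorem 3.2** *Let $\mathscr P$ be a connected partition of order $d\ge3$ with at least two boxes. There are $c,\rho\in(0,1)$, an integer $D\ge2$, and a real unit tensor $\mathcal T$ partitioned by an inflation of $\mathscr P$, with the following properties.*

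(a) *For each $j$, there is a real local protocol with $\sum_\ell K_\ell^*K_\ell=I$ such that every $K_\ell\mathcal T_j$ is a multiple of $\mathcal M_D$.*

(b) *$F(\mathcal T^{\boxtimes n},\mathcal M_D^{\boxtimes n'})\le16e^{-cn}$ for all $n\ge1$ and all integers $n'\ge(1-\rho)n$.*

### 3.1 A direct product theorem

In this subsection, $\mathscr P$ is connected and $m\ge2$. Let $\Omega$ be the set of tuples $\alpha=(\alpha^1,\dots,\alpha^d)$ in which $\alpha^k$ is a probability vector on $\mathbb I^k$. Let $u\in\Omega$ consist of the uniform distributions on the sets $\mathbb I^k$, and let $u_j\in\Omega$ consist of those on the sets $\mathbb I_j^k$.

**Lemma 3.3** *There is a smooth function $\Phi$ on $\Omega$, convex in each $\alpha^k$ separately, with $\Phi(u)=1$ and $\Phi(u_j)=0$ for all $j$.*

*Proof* Write $\alpha(x)=\prod_k\alpha^k(x^k)$ and let
$$\Psi(\alpha)=\sum_j\sum_{x,y\in\mathbb B_j}\big(\alpha(x)-\alpha(y)\big)^2.$$
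This function vanishes at every $u_j$, and it is a positive semidefinite quadratic form in each $\alpha^k$.

Suppose that the other components are strictly positive. Taking pairs $x,y$ that differ only in mode $k$, we see that a null vector of this form is constant on each $\mathbb I_j^k$. By connectedness it is constant on $\mathbb I^k$. So the form is positive definite on vectors with sum zero, uniformly on compact sets of strictly positive tuples.

Choose a smooth $\chi$ with $\chi(u)=1$ that is supported on such a compact set. Since $m\ge2$, each $u_j$ has a zero entry, and so $\chi(u_j)=0$. Then $\Phi=\chi+\lambda\Psi$ works for large $\lambda$. □

In a *classical protocol*, party $k$ holds $X^k$, and $X^1,\dots,X^d$ are independent and uniform on $(\mathbb I^1)^n,\dots,(\mathbb I^d)^n$. In round $r\in[R]$, a fixed party $k(r)$ announces a message $Z_r$ from a finite set. Its law depends only on $X^{k(r)}$ and the earlier messages $Z_{<r}$. The joint law of $X=(X^1,\dots,X^d)$ and $Z=(Z_1,\dots,Z_R)$ thus has the form

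$$p(x,z)=|\mathbb I|^{-n}\prod_kE_z^k(x^k). \tag{5}$$

The next result says that the parties cannot locate their box while leaving $X$ spread over it.

**Proposition 3.4** *There is $\kappa\in(0,1]$, depending only on $\mathscr P$, such that every classical protocol and every map $z\mapsto\mathbf j(z)\in[m]^n$ satisfy*

$$\sum_z\frac1{|\mathbb B_{\mathbf j(z)}|}\Big(\sum_{x\in\mathbb B_{\mathbf j(z)}}\sqrt{p(x,z)}\Big)^2\le e^{-\kappa n}. \tag{6}$$

*Proof* Assume that the left side is positive and write it as $e^{-\varepsilon n}$. We bound $\varepsilon$ from below in four steps. Constants in $O(\cdot)$ depend only on $\mathscr P$.

**(1) A change of measure.** Let $w_z$ be the inner sum in (6). Define a probability law by
$$q(z)=\frac{e^{\varepsilon n}w_z^2}{|\mathbb B_{\mathbf j(z)}|},\qquad q(x\mid z)=\frac{\sqrt{p(x,z)}}{w_z}\quad(x\in\mathbb B_{\mathbf j(z)}).$$
From now on $(X,Z)$ has law $q$. By (5), the variables $X^1,\dots,X^d$ are independent given $Z$.

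On the support of $q$, we have $q(x,z)/p(x,z)=e^{\varepsilon n}/\big(|\mathbb B_{\mathbf j(z)}|\,q(x\mid z)\big)$. Therefore

$$\mathrm{KL}(q\|p)+\big[\mathbb E\ln|\mathbb B_{\mathbf j(Z)}|-H(X\mid Z)\big]=\varepsilon n, \tag{7}$$

and both terms are nonnegative. Under $p$, the law of $Z_r$ depends only on $X^{k(r)}$ and $Z_{<r}$. The chain rule for $\mathrm{KL}(q\|p)$ therefore gives

$$\big[n\ln|\mathbb I|-H(X)\big]+\sum_rI(Z_r;X\mid X^{k(r)},Z_{<r})\le\varepsilon n. \tag{8}$$

**(2) Messages reveal little about the other parties.** For a subcollection $Y$ of the coordinates of $X$, put
$$G_k(Y)=\sum_{r:\,k(r)=k}I(Z_r;Y\mid Z_{<r}).$$
Each $G_k$ is nondecreasing in the subcollection, and $\sum_kG_k(Y)=I(Z;Y)$. For $S=(S_1,\dots,S_d)$ with $S_k\subseteq[n]$, write $X_S=(X^1_{S_1},\dots,X^d_{S_d})$. We claim that

$$\sum_k\big[G_k(X_S)-G_k(X^k_{S_k})\big]\le\varepsilon n\qquad\text{for every }S. \tag{9}$$

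Let $t(S)=\sum_kH(X^k_{S_k})-H(X_S)\ge0$. Independence given $Z$ yields $\sum_kI(Z;X^k_{S_k})=I(Z;X_S)+t(S)$, that is,
$$\sum_k\sum_{l\ne k}G_l(X^k_{S_k})=\sum_k\big[G_k(X_S)-G_k(X^k_{S_k})\big]+t(S).$$
The left side is nondecreasing in $S$. When all $S_k=[n]$, the right side is at most $\varepsilon n$ by (8), because then $t(S)\le n\ln|\mathbb I|-H(X)$. This proves (9).

**(3) Passing to one coordinate.** Let $h=\lceil n/2\rceil$. Independently of $(X,Z)$, choose $i$ uniformly from $[n]$. Given $i$, choose $S_1,\dots,S_d$ independently, each by drawing a uniform size from $\{0,\dots,h-1\}$ and then a uniform subset of $[n]\setminus\{i\}$ of that size.

Fix a mode $l$, and let $S^+$ be $S$ with $i$ added to $S_l$. Suppose that a function $g(S)$ is nondecreasing in $S_l$, and varies by at most $\varepsilon n$ when the other sets are fixed. Then

$$\mathbb E\big[g(S^+)-g(S)\big]\le2^d\varepsilon. \tag{10}$$

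To see this, draw each $S_k$ with $k\neq l$ from all of $[n]$ instead. For a size $s\le h-1$, the ratio of the old probability to the new one is at most $n/(n-s)\le2$. The integrand is nonnegative, so the change costs a factor of at most $2^{d-1}$. These sets are now independent of $(S_l,i)$. That pair has the law of the first $s$ elements and the next element of a uniform ordering of $[n]$, with $s$ uniform on $\{0,\dots,h-1\}$. The average over $s$ telescopes to at most $\varepsilon n/h\le2\varepsilon$, which proves (10).

Let $\alpha_r^k$ be the conditional law of $X_i^k$ given $(i,S,X_S,Z_{\le r})$. Then $\alpha_0,\dots,\alpha_R$ is a martingale in $\Omega$. We apply (10) to three functions.

- Take $g(S)=\sum_k|S_k|\ln|\mathbb I^k|-H(X_S)$. It is nondecreasing and lies in $[0,\varepsilon n]$ by (8). Its expected increment is $\mathbb E\,\mathrm{KL}(\alpha_0^l\|u^l)$.
- Take $g(S)=\mathbb E\sum_k\sum_{a\in S_k}\ln|\mathbb I^k_{j_a(Z)}|-H(X_S\mid Z)$. It is nondecreasing and lies in $[0,\varepsilon n]$ by (7). Its expected increment is $\mathbb E\,\mathrm{KL}(\alpha_R^l\|u^l_{j_i(Z)})$.
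- Take $g(S)=\sum_{k\ne l}G_k(X_S)$. It is nondecreasing. By (9), it exceeds $\sum_{k\ne l}G_k(X^k_{S_k})$, which does not involve $S_l$, by a number in $[0,\varepsilon n]$. Its expected increment is $\sum_{r:\,k(r)\ne l}\mathbb E\,\mathrm{KL}(\alpha_r^l\|\alpha_{r-1}^l)$.

Write $\Delta_r=\alpha_r-\alpha_{r-1}=\Delta_r'+\Delta_r''$, where $\Delta_r'$ is the component in mode $k(r)$. Pinsker's inequality, summed over $l$, gives

$$\mathbb E\|\alpha_0-u\|_2^2+\mathbb E\|\alpha_R-u_{j_i(Z)}\|_2^2+\sum_r\mathbb E\|\Delta_r''\|_2^2=O(\varepsilon). \tag{11}$$

**(4) Separate convexity.** Take $\Phi$ from Lemma 3.3. Use convexity for the move from $\alpha_{r-1}$ to $\alpha_{r-1}+\Delta_r'\in\Omega$, and the Lipschitz continuity of $\nabla\Phi$ for the remaining move. This gives
$$\Phi(\alpha_r)\ge\Phi(\alpha_{r-1})+\langle\nabla\Phi(\alpha_{r-1}),\Delta_r\rangle-O\big(\|\Delta_r\|_2\|\Delta_r''\|_2\big).$$
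The linear term has mean zero. Martingale increments are orthogonal, so $\sum_r\mathbb E\|\Delta_r\|_2^2\le d$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\Phi(\alpha_R)\ge\mathbb E\Phi(\alpha_0)-O(\sqrt\varepsilon).$$
Since $\Phi$ is Lipschitz, (11) also gives $\mathbb E\Phi(\alpha_0)\ge1-O(\sqrt\varepsilon)$ and $\mathbb E\Phi(\alpha_R)\le O(\sqrt\varepsilon)$. Hence $1\le O(\sqrt\varepsilon)$, which bounds $\varepsilon$ from below independently of $n$ and $R$. □

### 3.2 Swaps that cannot be undone together

Let $\mathbb V=(\mathbb C^N)^{\otimes b}$ and $\mathbb H=\mathbb V\otimes\mathbb V$. For $f\in[b]$, let $P_f$ exchange the $f$th factors of the two copies of $\mathbb V$. For $\mathbf f\in[b]^n$, put $P_{\mathbf f}=\bigotimes_iP_{f_i}$. We identify $\mathbb H^{\otimes n}$ with $\mathbb V^{\otimes n}\otimes\mathbb V^{\otimes n}$, and take decompositions (3) with respect to these two factors.

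For a linear map $A:\mathbb C^s\otimes\mathbb H^{\otimes n}\to\mathbb H^{\otimes n}$ and $\mathbf a\in\mathbb C^s$, write $A(\mathbf a)=A(\mathbf a\otimes I)$.

**Lemma 3.5** *For every $b\ge2$ and $\eta>0$, there is $N\ge2$ such that the following holds for all $n$ and $s$. If $|A|\le1$ and $\|A\|_\sigma\le2^n$, then any unit vectors $\mathbf a_{\mathbf f}\in\mathbb C^s$ satisfy*
$$\sum_{\mathbf f\in[b]^n}\|A(\mathbf a_{\mathbf f})P_{\mathbf f}\|_{(3)}^2\le2e^{\eta n}.$$

*Proof* Suppose that $\mathbf f$ and $\mathbf f'$ differ in $t$ places. We first show that

$$\big|\big((U\otimes V)P_{\mathbf f},(U'\otimes V')P_{\mathbf f'}\big)\big|\le N^{-2t}\|U\|_\sigma\|V\|_\sigma\|U'\|_\sigma\|V'\|_\sigma. \tag{12}$$

The product $P_{\mathbf f'}P_{\mathbf f}$ exchanges exactly $2t$ factors between the two copies of $\mathbb V^{\otimes n}$. Let $\operatorname{tr}'$ be the partial trace over the other $bn-2t$ factors. The inner product in (12) equals
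$$N^{-2bn}\operatorname{tr}\big[\operatorname{tr}'(U^*U')\operatorname{tr}'(V^*V')\big].$$
Each partial trace multiplies the spectral norm by at most $N^{bn-2t}$, and the outer trace is taken in dimension $N^{2t}$. This proves (12).

Put $\delta=b^{-3n/2}$ and $X_{\mathbf f}=A(\mathbf a_{\mathbf f})P_{\mathbf f}$, so that $|X_{\mathbf f}|\le1$ and $\|X_{\mathbf f}\|_\sigma\le2^n$. Let $X'_{\mathbf f}$ be the sum of the terms with $s_i>\delta$ in its decomposition (3), and let $y_{\mathbf f}=|X'_{\mathbf f}|$. Then

$$\|X_{\mathbf f}\|_{(3)}^2\le(y_{\mathbf f}^3+\delta)^{2/3}\le y_{\mathbf f}^2+b^{-n}. \tag{13}$$

When $y_{\mathbf f}>0$, define $W_{\mathbf f}=y_{\mathbf f}^{-1}X'_{\mathbf f}P_{\mathbf f}(\mathbf a_{\mathbf f}^*\otimes I)$. Then $|W_{\mathbf f}|=1$ and $(W_{\mathbf f},A)=y_{\mathbf f}$.

The matrix $y_{\mathbf f}^{-1}X'_{\mathbf f}$ has at most $\delta^{-2}$ terms, so its coefficients sum to at most $\delta^{-1}$. By Lemma 2.7, their factors have spectral norm at most $2^n/\delta$. Thus (12) gives, for every $\gamma\in(0,1]$,
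$$|(W_{\mathbf f},W_{\mathbf f'})|\le\min\{1,(16b^9)^nN^{-2t}\}\le(16b^9)^{\gamma n}N^{-2\gamma t}.$$
The spectral norm of a Gram matrix is at most its largest absolute row sum. Hence
$$\sum_{\mathbf f}y_{\mathbf f}^2\le(16b^9)^{\gamma n}(1+bN^{-2\gamma})^n.$$
Choose $\gamma$ with $(16b^9)^\gamma\le e^{\eta/2}$, and then $N$ with $1+bN^{-2\gamma}\le e^{\eta/2}$. Summing (13) completes the proof. □

### 3.3 Proofs of the main results

*Proof of Theorem 3.2* The proof has four steps.

**(1) The construction.** For every positive integer $q$, a Hadamard matrix of order $2^sq$ exists for all large $s$ [16]. After replacing every index by $2^s$ copies, we may therefore assume that each $\mathbb R^{\mathbb I_j^k}$ has an orthonormal basis with entries $\pm|\mathbb I_j^k|^{-1/2}$.

Take the products of these bases on each box and extend them by zeros. With $b=|\mathbb I|$, this gives an orthonormal basis of $\mathbb R^{\mathbb I}$,
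$$\mathcal A_f=\mathbf a_f^1\otimes\dots\otimes\mathbf a_f^d,\qquad f\in[b].$$
For Example 2.5 no inflation is needed, and this is the basis of [2].

Let $\kappa$ be the constant of Proposition 3.4 for the inflated partition, and put $c=\kappa/12$. Take $N$ from Lemma 3.5 with $\eta=c$. Put $D=N^b$, $\mathcal M=\mathcal M_D$, and

$$\mathcal T=b^{-1/2}\sum_{f\in[b]}\mathcal A_f\boxtimes\big((P_f\otimes P_f\otimes P_f)\mathcal M\big). \tag{14}$$

This is a real unit tensor, and its first Kronecker factor partitions it by an inflation of $\mathscr P$.

On $\mathcal T_j$, let each mode $k$ in turn branch over the chosen basis of $\mathbb R^{\mathbb I_j^k}$, applying $\mathbf a^*\otimes I$ for the basis vector $\mathbf a$. The outcomes determine $f$. Applying $P_f$ in the first three modes then leaves $b^{-1/2}\mathcal M$. This proves (a).

**(2) Removing large singular values.** Fix a local protocol from the space of $\mathcal T^{\boxtimes n}$ to that of $\mathcal M^{\boxtimes n}$. Leaves with $K_\ell=0$ can be ignored. For any other leaf, write $A^k=K_\ell^k$ and
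$$p_\ell=b^{-n}\prod_k|A^k|^2.$$
Taking the trace of $\sum_\ell K_\ell^*K_\ell\preceq I$ gives $\sum_\ell p_\ell\le1$.

For $k\le3$, let $Q^k$ project onto the left singular vectors of $A^k$ whose singular values exceed $2^n|A^k|$. Its rank is at most $4^{-n}D^{2n}$. For $k>3$, let $Q^k=0$. Put
$$\bar A^k=(I-Q^k)A^k,\qquad \zeta_\ell=\big\langle\mathcal M^{\boxtimes n},(\bar A^1\otimes\dots\otimes\bar A^d)\mathcal T^{\boxtimes n}\big\rangle.$$
The projections act in different modes, so $I-\bigotimes_k(I-Q^k)\preceq Q^1+Q^2+Q^3$. By (2),
$$\big|\langle\mathcal M^{\boxtimes n},K_\ell\mathcal T^{\boxtimes n}\rangle-\zeta_\ell\big|^2\le3\cdot4^{-n}\|K_\ell\mathcal T^{\boxtimes n}\|_2^2.$$
It follows that

$$\Big(\sum_\ell|\langle\mathcal M^{\boxtimes n},K_\ell\mathcal T^{\boxtimes n}\rangle|^2\Big)^{1/2}\le\sqrt3\,2^{-n}+\Big(\sum_\ell|\zeta_\ell|^2\Big)^{1/2}. \tag{15}$$

**(3) Reduction to one box per leaf.** For $\mathbf f\in[b]^n$, let $\mathbf a^k_{\mathbf f}=\bigotimes_i\mathbf a^k_{f_i}$ and
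$$y_{k,\mathbf f}=\begin{cases}\|\bar A^k(\mathbf a^k_{\mathbf f})P_{\mathbf f}\|_{(3)}\,/\,|A^k|,&k\le3,\\ |A^k(\mathbf a^k_{\mathbf f})|\,/\,|A^k|,&k>3.\end{cases}$$
For $k>3$, the matrix $A^k$ is a row and $A^k(\mathbf a)$ means $A^k\mathbf a$. In all cases,
$$y_{k,\mathbf f}\le|A^k(\mathbf a^k_{\mathbf f})|/|A^k|\le1.$$

Let $\mu_\ell=\max_{\mathbf f}\prod_ky_{k,\mathbf f}^2$. Expand $\mathcal T^{\boxtimes n}$ by (14). Then apply Lemma 2.7, Hölder's inequality, and Lemma 3.5 for the three matrices $\bar A^k/|A^k|$:

$$\frac{|\zeta_\ell|}{\sqrt{p_\ell}}\le\sum_{\mathbf f}\prod_{k=1}^dy_{k,\mathbf f}\le\mu_\ell^{1/6}\sum_{\mathbf f}\prod_{k=1}^3y_{k,\mathbf f}^{2/3}\le\mu_\ell^{1/6}\prod_{k=1}^3\Big(\sum_{\mathbf f}y_{k,\mathbf f}^2\Big)^{1/3}\le2e^{cn}\mu_\ell^{1/6}.$$

This is the step that needs three modes. Since $\sum_\ell p_\ell\le1$, another use of Hölder's inequality gives

$$\sum_\ell|\zeta_\ell|^2\le4e^{2cn}\Big(\sum_\ell p_\ell\mu_\ell\Big)^{1/3}. \tag{16}$$

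**(4) The classical protocol.** Complete the local protocol. For a node $v$ and $x\in(\mathbb I^k)^n$, put
$$E_v^k(x)=\|K_v^k(\mathbf e_x\otimes I)\|_2^2/h_k,$$
where $h_k=D^{2n}$ for $k\le3$ and $h_k=1$ otherwise. These functions equal one at the root. At a node $v$ with speaker $k$, the children satisfy $\sum_wE_w^k=E_v^k$, and the other functions do not change.

Let the speaker announce $w$ with probability $E_w^k(X^k)/E_v^k(X^k)$. After inserting empty messages to fix the order and number of rounds, we obtain a classical protocol. Its transcripts correspond to the leaves, and its law is (5).

For an original leaf $\ell$, let $\mathbf f$ attain $\mu_\ell$, and let $\mathbb B_{\mathbf j}$ be the box that supports $\bigotimes_k\mathbf a^k_{\mathbf f}$. The triangle inequality gives
$$|A^k(\mathbf a^k_{\mathbf f})|\le|\mathbb I^k_{\mathbf j}|^{-1/2}\sum_{x\in\mathbb I^k_{\mathbf j}}\sqrt{E_\ell^k(x)}.$$
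Consequently,
$$p_\ell\mu_\ell\le b^{-n}\prod_k|A^k(\mathbf a^k_{\mathbf f})|^2\le\frac1{|\mathbb B_{\mathbf j}|}\Big(\sum_{x\in\mathbb B_{\mathbf j}}\sqrt{p(x,\ell)}\Big)^2.$$
Proposition 3.4 shows that $\sum_\ell p_\ell\mu_\ell\le e^{-12cn}$. By (15) and (16),
$$F(\mathcal T^{\boxtimes n},\mathcal M^{\boxtimes n})\le\big(\sqrt3\,2^{-n}+2e^{-cn}\big)^2\le16e^{-2cn}.$$

It remains to treat $n'\ne n$. If $n'>n$, extend a protocol by branching over the standard bases of the surplus factors. The Cauchy–Schwarz inequality gives $F(\mathcal T^{\boxtimes n},\mathcal M^{\boxtimes n'})\le F(\mathcal T^{\boxtimes n},\mathcal M^{\boxtimes n})$.

If $n'<n$, append $n-n'$ standard basis tensors, each having inner product $D^{-3/2}$ with $\mathcal M$. This is an isometry in each mode, so
$$F(\mathcal T^{\boxtimes n},\mathcal M^{\boxtimes n'})\le16D^{3(n-n')}e^{-2cn}.$$
Thus (b) holds with $\rho=c/(3\ln D)$. □

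*Proof of Theorem 3.1* Induction on the cuts shows that (i) implies (ii) and (iii).

Suppose that $\mathscr P$ is not regular. Apply Theorem 3.2 to the connected subfamily given by Lemma 2.6. Pad the resulting tensor $\mathcal T$ with zeros, so that it is partitioned by an inflation of $\mathscr P$. Padding is an isometry in each mode and does not change $F$. Let $r$ be the first dimension of $\mathcal T$, and put
$$k_0=\lceil\log_2r\rceil,\qquad\theta=e^{c/(2k_0)}\in(1,2].$$
Define

$$\nu(\mathcal X)^2=\sup\sum_\ell\theta^{n_\ell}\,\big|\langle\mathcal M_D^{\boxtimes n_\ell},K_\ell\mathcal X\rangle\big|^2. \tag{17}$$

The supremum is over local protocols over $\mathbb F$ in which each leaf $\ell$ maps into the space of $\mathcal M_D^{\boxtimes n_\ell}$ for some $n_\ell\ge0$. Here $\mathcal M_D^{\boxtimes0}$ is the scalar $1$.

If $\mathcal X$ has first dimension $s$, then the first unfolding of $K_\ell\mathcal X$ has rank at most $s$. Since $\theta/D^2\le1/2$, equation (2) gives

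$$\theta^{n_\ell}\big|\langle\mathcal M_D^{\boxtimes n_\ell},K_\ell\mathcal X\rangle\big|^2\le s\,2^{-n_\ell}\|K_\ell\mathcal X\|_2^2. \tag{18}$$

Hence $\nu(\mathcal X)^2\le s\|\mathcal X\|_2^2$. Branching into single entries gives $\nu(\mathcal X)\ge\|\mathcal X\|_2$. As a supremum of seminorms, $\nu$ is therefore a norm, and $\nu(1)=1$. A protocol can be preceded by isometries, by their adjoints, or by a cut. So $\nu$ is invariant and has nuclear type.

Running the protocols of Theorem 3.2(a) on each factor gives $\nu(\mathcal T_{\mathbf j})^2\ge\theta^n\|\mathcal T_{\mathbf j}\|_2^2$. Thus
$$\sum_{\mathbf j}\nu(\mathcal T_{\mathbf j})^2\ge\theta^n.$$

For $\mathcal X=\mathcal T^{\boxtimes n}$, split the leaves in (17) into three groups.

- Those with $n_\ell<(1-\rho)n$ contribute at most $\theta^{(1-\rho)n}$.
- Those with $n_\ell>k_0n$ contribute at most $1$, by (18).
- For each of the at most $k_0n$ remaining values of $n_\ell$, apply Theorem 3.2(b) to the protocol pruned to the leaves with that value. These leaves contribute at most $16k_0n\,\theta^{k_0n}e^{-cn}=16k_0n\,e^{-cn/2}$ in total, which is bounded in $n$.

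Therefore $\nu(\mathcal T^{\boxtimes n})^2\le C\theta^{(1-\rho)n}$, and (4) holds with $\tau=\rho\ln\theta$.

The $n$th power partition of $\mathcal T^{\boxtimes n}$ is reached in $n$ stages, each of which divides every piece by an inflation of $\mathscr P$. If $\nu$ satisfied the inequality in (ii), we would obtain $\sum_{\mathbf j}\nu(\mathcal T_{\mathbf j})^2\le\nu(\mathcal T^{\boxtimes n})^2$. This contradicts (4) for large $n$. So (ii) fails, and by Proposition 2.3(b), (iii) fails for $\nu^\circ$. □

## 4 Discussions and theoretical applications

We first look at the assumption $d\ge3$. A *separable operation* is a finite family of product matrices $K_\ell$ with $\sum_\ell K_\ell^*K_\ell=I$. The restrictions to the boxes of an arbitrary partition form such a family. By [10], any ensemble that a separable operation produces from a pure bipartite state can also be produced by LOCC. With Proposition 2.3(a), this shows that every invariant norm of nuclear type on complex matrices satisfies the bound for every arbitrary partition. Hence Theorem 3.1 does not extend to $d=2$. By Example 2.5, adding one uncut mode is already enough for the bound to fail.

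Next we turn to conversion rates. A unit complex tensor of order $d$ is a pure state of $d$ parties. For a class of channels, the rate $R(\mathcal X\to\mathcal Y)$ is the supremum of the numbers $r$ for which $n$ copies of $\mathcal X$ can be mapped to $\lfloor rn\rfloor$ copies of $\mathcal Y$ with fidelity tending to one. LOCC channels are the channels $\omega\mapsto\sum_\ell K_\ell\omega K_\ell^*$ of complete local protocols, and we also allow their limits [7].

**Corollary 4.1** *There are pure tripartite states $\mathcal T$ and $\mathcal M$, and constants $c,\rho>0$, such that*
$$R_{\mathrm{LOCC}}(\mathcal T\to\mathcal M)\le1-\rho<1\le R_{\mathrm{SEP}}(\mathcal T\to\mathcal M),$$
*where SEP denotes the separable operations. One separable operation converts a single copy exactly. Any LOCC channel that converts $n$ copies into at least $(1-\rho)n$ copies has fidelity at most $16e^{-cn}$, whatever the number of rounds.*

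*Proof* Take (14) for the pinwheel. The product matrices $\bigotimes_{k=1}^3\big((\mathbf a_f^k)^*\otimes P_f\big)$, for $f\in[b]$, form a separable operation, and each sends $\mathcal T$ to $b^{-1/2}\mathcal M$. The fidelity of a protocol is a sum of the kind that defines $F$. So Theorem 3.2(b) bounds it, and the bound passes to limits. □

The target here is simply a triangle of maximally entangled pairs, one between each two of the three parties.

The norm (17) was built for the example, and one may ask whether multiplicativity under $\boxtimes$ rules out such behavior. Jensen and Vrana [12] studied the *asymptotic spectrum of LOCC transformations*. Its points are the nonnegative functions $\varphi$ on complex tensors that are invariant under isometries in each mode, additive under direct sums, multiplicative under $\boxtimes$, equal to one on the scalar $1$, and monotone under exact LOCC conversion of unnormalized states. We use two of their results, numbered Theorems 3.1 and 2.16 in the arXiv version.

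- Every point $\varphi$ has an exponent $a\in[0,1]$ with $\varphi(\sqrt t\,\mathcal X)=t^a\varphi(\mathcal X)$ for $t>0$. If $a>0$, then $\varphi(\mathcal X)^{1/a}\ge\varphi(\mathcal X_1)^{1/a}+\varphi(\mathcal X_2)^{1/a}$ for every cut.
- If $\varphi(\mathcal X)\ge\varphi(\mathcal Y)$ for every point, then a direct sum of $e^{o(n)}$ copies of $\mathcal X^{\boxtimes n}$ can be converted exactly into $\mathcal Y^{\boxtimes n}$, as unnormalized states.

**Corollary 4.2** *For every partition $\mathscr P$ of order $d\ge3$ that is not regular, there are a point $\varphi$ of the asymptotic spectrum with exponent $a>0$, and a tensor $\mathcal T$ partitioned by an inflation of $\mathscr P$, such that*
$$\varphi(\mathcal T)^{1/a}<\sum_j\varphi(\mathcal T_j)^{1/a}.$$

*Proof* Take $\mathcal T$, $\mathcal M=\mathcal M_D$ and the complex norm $\nu$ from the proof of Theorem 3.1. Suppose that $\varphi(\mathcal T)\ge\varphi(\mathcal M)$ for every point. By the second result and (17), a direct sum of $e^{o(n)}$ copies of $\mathcal T^{\boxtimes n}$ has norm at least $\theta^{n/2}$. By the triangle inequality, its norm is at most $e^{o(n)}\theta^{(1-\rho)n/2}$. This is a contradiction, so some point has $\varphi(\mathcal T)<\varphi(\mathcal M)$.

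Since $\mathcal T$ can be converted into $b^{-1/2}\mathcal M$, we have $\varphi(\mathcal T)\ge b^{-a}\varphi(\mathcal M)$, and so $a>0$. The protocols of Theorem 3.2(a) consist of isometries and cuts. The first result therefore gives $\varphi(\mathcal T_j)^{1/a}\ge\|\mathcal T_j\|_2^2\,\varphi(\mathcal M)^{1/a}$. Summing over $j$ proves the claim. □

Thus $\varphi^{1/(2a)}$ is invariant, homogeneous and multiplicative, and it obeys Li's bound for all regular partitions but not for $\mathscr P$. We do not know whether it can be chosen to be a norm. The largest power of the dimension by which (1) can fail for an invariant norm of spectral or nuclear type also remains to be determined.
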